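# A Sharp Rank Threshold for Quantum State Tomography from Subcubic Time Records of One Observable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each copy of a $d$-dimensional state evolves under one known channel for at most $d^{3-\zeta}$ steps, with $0<\zeta<1$ fixed, and then undergoes one fixed two-outcome measurement. We show that the largest rank at which polynomially many copies can suffice for tomography is $\frac12[d-(1+o(1))\sqrt d\,]$. Below this rank, a suitable Lindblad evolution and a single projector give the rank-constrained least-squares estimate a mean squared error of $\mathrm{poly}(d)/N$ from $N$ copies. Above it, every channel and measurement admit two orthogonal states that take $\exp(d^{\Omega(1)})$ copies to distinguish. The results concern the number of copies, not the running time of the estimator.

---

State tomography normally calls for many measurement settings, while an experiment may offer only one reliable readout. The dynamics of the system can then stand in for the missing settings, because one observable read out at different times probes different combinations of matrix elements. Whether this is useful depends on two things: the time record must determine the state, and it must do so stably enough to survive statistical noise.

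Qi *et al.* [1] cast tomography as linear regression estimation (LRE) and bounded the mean squared error (MSE) through the inverse Gram matrix of the regression. They closed by proposing to generate all regression equations from one observable under a unitary group, and mentioned open systems and prior information as extensions. Unitary evolution alone is insufficient, since the orbit of an observable spans at most $d^2-d+1$ dimensions [2]. Dissipation removes this obstruction [3–5]. In particular, Rall and Wolf [4] showed that almost every channel makes one nontrivial two-outcome measurement informationally complete. Error bounds for a given evolution are available [4,6], but they do not determine how the best achievable error grows with $d$.

A standard form of prior information is a bound $r$ on the rank. For freely chosen observables and $r<d/2$, about $4r(d-r)$ expectation values suffice to identify the state, and topology gives lower bounds on this number [7,8]. Identifiability under prior information has also been established for time records [3,4]. To our knowledge, the ranks at which one evolving observable allows reconstruction from polynomially many copies have not been determined.

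In this Letter, we find this range for records of length at most $d^{3-\zeta}$. We first construct a stable scheme for ranks below $(d-\sqrt d)/2$. Next, we show that every channel leaves a subspace of dimension nearly $d$ almost invisible on such a record. Finally, we prove that every subspace of this size contains the difference of two states of rank just above $(d-\sqrt d)/2$. The two bounds agree in the coefficient of $\sqrt d$.

*Regression model for one evolving observable.* A scheme consists of a known channel $\Phi$ on $\mathbb C^d$, a measurement $\{E_\alpha\}_{\alpha=1}^m$, and a record length $T$. Each copy evolves for $t\in\{0,\dots,T\}$ steps and is measured once, with outcome probabilities
$$p_{t,\alpha}(\rho)=\mathrm{Tr}\,E_\alpha\Phi^t(\rho).$$
The times may be chosen adaptively. For $m=2$ we write $p_t=p_{t,1}$. If $N/T$ copies are used at each of $T$ times, the frequencies obey $\hat p_t=p_t(\rho)+e_t$ with $\mathbb E e_t^2\le T/4N$, as in Ref. [1].

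We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $\|\cdot\|_\infty$ for the operator norm. A linear map $B$ on the $d^2$-dimensional real space of Hermitian matrices has singular values $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$. Its Frobenius norm $\|B\|_F$ equals the Hilbert–Schmidt norm of its Choi matrix.

Let the unknown state have rank at most $r$, and put
$$k=d-2r .$$
For fixed $0<\varepsilon<1$ and all sufficiently large $d$, we prove the following.

**1.** If $k\ge(1+\varepsilon)\sqrt d$, there are a Lindblad generator $\mathcal L$ and a rank-one projector $E_1$ such that, with $\Phi=e^{\mathcal L}$ and $T=8d^2$,
$$\frac1T\sum_{t=0}^{T-1}\big[p_t(\rho)-p_t(\rho')\big]^2\ge d^{-43/\varepsilon}\|\rho-\rho'\|^2 \tag{1}$$
for all states $\rho,\rho'$ of rank at most $r$. If $N$ is a multiple of $T$, least squares over these states has MSE at most $d^{46/\varepsilon}/N$.

**2.** If $k\le(1-\varepsilon)\sqrt d$, then every scheme with $T\ge d^2$ admits states $\rho_\pm$ of rank at most $r$, with orthogonal supports, such that
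$$\frac12\sum_\alpha\big|p_{t,\alpha}(\rho_+)-p_{t,\alpha}(\rho_-)\big|\le\Delta:=T^2\exp\Big(-\frac cm\sqrt{d^3/T}\Big) \tag{2}$$
for all $t\le T$. Here $c>0$ depends only on $\varepsilon$. For $N\le1/(2\Delta)$, every estimator has MSE at least $1/(4r)$ on one of these states.

For two outcomes and $T=8d^2$, statement 2 requires $e^{\Omega(\sqrt d)}$ copies. For $T\le d^{3-\zeta}$ and $m\le d^{\zeta/4}$, it requires $e^{\Omega(d^{\zeta/4})}$ copies.

*A stable scheme below the threshold.* A Hamiltonian with distinct Bohr frequencies reveals all coherences and hides the populations. We use weak noise to tilt the hidden subspace away from the matrices of rank at most $2r$.

Let $C_1,\dots,C_d$ be random Hermitian matrices whose coordinates in the standard orthonormal basis are independent and uniform on $[-1,1]$. Define
$$S(y)=y+d^{-5}\sum_a y_{aa}C_a,\qquad \mathcal V=\{S(\mathrm{diag}\,v):v\in\mathbb R^d\}.$$
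Then $\|S-\mathrm{id}\|_F\le d^{-7/2}$. With $u=d^{-20/\varepsilon}$, we claim that some choice of the $C_a$ gives
$$\mathrm{dist}(x,\mathcal V)\ge\frac u5\|x\|\qquad\text{whenever }\mathrm{rank}\,x\le2r. \tag{3}$$

Fix a unit vector $v$, and suppose that $S(\mathrm{diag}\,v)$ is within $u$ of a matrix of rank at most $d-k$. Take a $k$-dimensional subspace of the kernel of that matrix. Choosing a minor of maximal modulus gives it a basis matrix $\binom IZ$ with $|Z_{ab}|\le1$, where $I$ occupies some set $K$ of $k$ rows. In the corresponding blocks,
$$S(\mathrm{diag}\,v)=\begin{pmatrix}x_1&x_2\\x_2^\dagger&x_3\end{pmatrix},\qquad \|x_1+x_2Z\|_\infty\le ud,\qquad \|x_2^\dagger+x_3Z\|_\infty\le ud .$$
Given $x_2$ and $x_3$, fix one matrix $Z'$ with $\|Z'\|_\infty\le d$ that satisfies the last inequality. The identity
$$x_2Z-Z'^\dagger x_2^\dagger=(x_2^\dagger+x_3Z')^\dagger Z-Z'^\dagger(x_2^\dagger+x_3Z)$$
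yields $\|x_1+Z'^\dagger x_2^\dagger\|_\infty\le3ud^2$. Thus $x_2$ and $x_3$ confine each of the $k^2$ real coordinates of $x_1$ to an interval of length $9ud^2$.

Some index $a$ has $|v_a|\ge d^{-1/2}$. Conditioning on everything except the $K\times K$ block of $C_a$ bounds the probability of this confinement by $(ud^8)^{k^2}$. Summing over $K$ gives at most $(ud^9)^{k^2}$.

The unit sphere of $\mathbb R^d$ has a $u/4$-net with at most $(9/u)^d$ points. Since $k^2\ge(1+\varepsilon)d$,
$$(9/u)^d(ud^9)^{k^2}\le\big(9d^9u^{\varepsilon/(1+\varepsilon)}\big)^{k^2}<1 .$$
Fix a choice of the $C_a$ for which the event occurs at no net point. Because $\sigma_1(S)\le2$, every $x'\in\mathcal V$ and every $x$ of rank at most $2r$ satisfy $\|x-x'\|\ge(u/4)\|x'\|$. The triangle inequality gives (3).

To define the dynamics, take a prime $p\in[d,2d]$ and put $g_a=2p(a-1)+((a-1)^2\bmod p)$. These integers lie in $[0,4d^2)$, and their differences $g_a-g_b$, $a\ne b$, are distinct [9]. The differences therefore remain distinct and nonzero modulo $T=8d^2$. Set
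$$\mathcal H(x)=-\frac{2\pi i}{T}[\mathrm{diag}\,g,\,x],\qquad \Lambda(x)=\frac{\mathrm{Tr}\,x}{d}I+T\,\mathcal H(S^{-1}x-x).$$
The map $\Lambda$ preserves trace and Hermiticity. Its Choi matrix differs from $I/d$ by at most $2\pi Td^{-7/2}<1/d$ in norm, so $\Lambda$ is a channel. Hence
$$\mathcal L=\mathcal H+(\Lambda-\mathrm{id})/T$$
is a Lindblad generator.

Matrices in the range of $\mathcal H$ have zero diagonal, so $S\mathcal H=\mathcal H$. On traceless matrices, therefore, $\mathcal L=S\mathcal HS^{-1}-1/T$. Let $E_1$ project onto $d^{-1/2}\sum_a|a\rangle$. For $x=\rho-\rho'$, split $y=S^{-1}x$ into its diagonal part $y_D$ and its off-diagonal part $y_O$. Then
$$p_t(x)=e^{-t/T}\Big[\mathrm{Tr}\,E_1S(y_D)+\frac1d\sum_{a\ne b}y_{ab}\,e^{-2\pi it(g_a-g_b)/T}\Big].$$
By Parseval's identity, $T^{-1}\sum_tp_t(x)^2\ge\|y_O\|^2/(ed)^2$. Since $x-y_O=S(y_D)\in\mathcal V$, Eq. (3) proves (1).

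Finally, let $\hat\rho$ minimize $\sum_t[\hat p_t-p_t(\hat\rho)]^2$ over states of rank at most $r$. Then $\sum_tp_t(\hat\rho-\rho)^2\le4\sum_te_t^2$, and (1) gives
$$\mathbb E\|\hat\rho-\rho\|^2\le d^{43/\varepsilon}\,T/N\le d^{46/\varepsilon}/N .$$
This proves statement 1.

*Hidden directions of an arbitrary channel.* Now consider any scheme with $T\ge d^2$. Put $\eta=\varepsilon/6$, let $\beta>0$ be sufficiently small in terms of $\eta$, and define
$$c=\frac{\sqrt{\eta\beta^3}}{16},\qquad L=2c\sqrt{d^3/T},\qquad h=\lfloor(1-3\eta)d\rfloor .$$
Statement 2 is trivial if $m>L$, because then $\Delta>1$. We may thus assume $m\le L\le\sqrt d$. We will find a space $\mathcal W$ of traceless Hermitian matrices, of dimension at least $h$, on which
$$\Big[\sum_\alpha p_{t,\alpha}(x)^2\Big]^{1/2}\le4dT\,e^{-L/2m}\|x\|\qquad(t\le T). \tag{4}$$
The idea is that a channel without such a space must stay close to unitary for a long time. It then has about $d$ slow modes, which few outcomes cannot resolve. All constants in $O(\cdot)$ below are absolute.

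(a) We first pass to a contraction by a standard reweighting. Let
$$\gamma=1-\frac1{2T},\qquad Q=\sum_{t\ge0}\gamma^t\Phi^t(I),\qquad R=Q^{1/4},\qquad \Psi(y)=\gamma R^{-1}\Phi(RyR)R^{-1}.$$
Then $I\le Q\le2dT\,I$, and $\Psi$ is completely positive. Moreover, $\Psi(Q^{1/2})\le Q^{1/2}$ and $\Psi^*(Q^{1/2})=\gamma Q^{1/2}$. The positive map $\Psi^*\Psi$ thus has spectral radius at most $\gamma$, so $\sigma_1(\Psi)^2\le\gamma$.

Define the Gram operator $G$ by
$$\langle y,Gy\rangle=\sum_{t\ge0}\sum_\alpha\big[\mathrm{Tr}\,RE_\alpha R\,\Psi^t(y)\big]^2=\sum_{t\ge0}\sum_\alpha\gamma^{2t}p_{t,\alpha}(RyR)^2 ,$$
and let $\lambda_1\ge\dots\ge\lambda_{d^2}$ be its eigenvalues. Since $\sum_\alpha\|E_\alpha\|^2\le d$, we have $\lambda_1\le(2dT)^2$.

Suppose that $\lambda_{d^2-h}\le e^{-L/m}\lambda_1$. Apply $y\mapsto RyR$ to the span of the last $h+1$ eigenvectors and impose zero trace. The resulting space satisfies (4), because $\|y\|\le\|RyR\|$ and $\gamma^T\ge1/2$. It therefore suffices to derive a contradiction from
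$$\lambda_{d^2-h}>e^{-L/m}\lambda_1. \tag{5}$$

(b) Assumption (5) limits the contraction of volumes. Let $B$ be any map for which $G-B^*GB$ has rank at most $jm$, and suppose $n=d^2-h-jm\ge1$. The inequalities of Weyl and Horn [10] give
$$\prod_{i\le n}\lambda_{i+jm}\le\prod_{i\le n}\lambda_i(B^*GB)\le\prod_{i\le n}\lambda_i\,\sigma_i(B)^2 .$$
Telescoping and using (5), we obtain
$$\sum_{i\le d^2-h-jm}\ln\sigma_i(B)^2\ge-jL. \tag{6}$$
Combining low displacement rank with rational functions is a familiar way to prove singular value decay [11]. Here we couple it with complete positivity.

(c) We next show that $\Psi^t$ is nearly unitary for small $t$. Call $X$ a Kraus operator of $\Psi^t$ if $y\mapsto\Psi^t(y)-XyX^\dagger$ is completely positive, and define its loss as $\ell(X)=1-\|X\|^2/d$. Such an $X$ is a contraction, as one sees by applying $\Psi^t$ to pure states. A product of Kraus operators of $\Psi^s$ and $\Psi^t$ is one of $\Psi^{s+t}$, and $\ell(XY)\le\ell(X)+\ell(Y)$.

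For $1\le t\le d$, apply (6) with $B=\Psi^t$ and $j=t$. Since $\sigma^2\ge1+\ln\sigma^2$,
$$\|\Psi^t\|_F^2\ge d^2-d-2tL .$$
The Choi matrix of $\Psi^t$ is positive and has trace $\langle I,\Psi^tI\rangle\le d$. Its top eigenvalue is therefore at least $\|\Psi^t\|_F^2/d$, which supplies a Kraus operator of loss at most $(d+2tL)/d^2$.

Set
$$q=\lfloor\beta d\rfloor,\qquad J=\lfloor\beta d/L\rfloor,\qquad \tau=qJ\ge\frac{\beta^2d^2}{4L}.$$
Let $V$ and $W$ be the Kraus operators just obtained for $t=1$ and $t=q$. Their losses are at most $2/d$ and $2L/d$. Hence $\ell(V^a)\le4\beta$ for $a\le2q$, and $\ell(W^j)\le2\beta$ for $j\le J$.

Write $X\approx Y$ if $\|X-Y\|=O(\sqrt{\beta d})$. This relation is preserved under multiplication by contractions. Two Kraus operators $X,Y$ of the same $\Psi^t$, both of loss $O(\beta)$, satisfy $X\approx e^{i\theta}Y$ for some $\theta$. Indeed, removing $X$ from the Choi matrix leaves a positive remainder of trace at most $d\,\ell(X)$, so
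$$\|Y\|^4\le|\mathrm{Tr}\,X^\dagger Y|^2+d\,\ell(X)\|Y\|^2 .$$
After adjusting the phase of $W$, we thus have
$$W\approx V^q,\qquad V^aW^j\approx e^{i\theta(a,j)}W^jV^a\qquad(0\le a\le2q,\ 0\le j\le J). \tag{7}$$

(d) The phases in (7) are small. All products there have norm at least $\sqrt{d/2}$. A bounded number of applications of (7) therefore gives, modulo $2\pi$ and up to $O(\sqrt\beta)$,
$$\theta(a,j+1)=\theta(a,j),\qquad \theta(2a,j)=2\theta(a,j),\qquad \theta(a+q,j)=\theta(a,j),$$
whenever the arguments are in range. The first relation uses $V^aW\approx V^{a+q}\approx WV^a$, and the third uses $V^{a+q}W^j\approx V^aW^jW$.

By the first relation, we can choose real representatives with $\theta(a,0)=0$ and increments $O(\sqrt\beta)$ in $j$. The discrepancy in each of the other two relations vanishes at $j=0$, changes by $O(\sqrt\beta)$ per step, and always lies within $O(\sqrt\beta)$ of $2\pi\mathbb Z$. For small $\beta$, it must stay within $O(\sqrt\beta)$ of zero.

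For fixed $j$, the number $M=\max_{a<q}|\theta(a,j)|$ consequently satisfies $2M\le M+O(\sqrt\beta)$. Thus $V^aW^j\approx W^jV^a$ for $a<q$.

For $t=a+qj<\tau$ with $0\le a<q$, define $X_t=V^aW^j$. This is a Kraus operator of $\Psi^t$ with loss $O(\beta)$. The commutation relation and $W\approx V^q$ give
$$X_sX_t\approx X_{s+t}\qquad(s+t<\tau). \tag{8}$$

(e) We extract slow modes from (8) by averaging, as in the theory of approximate representations [12]. For the $\tau$ frequencies $\omega=2\pi l/\tau$, put
$$Y_\omega=\frac1\tau\sum_{t<\tau}e^{-i\omega t}X_t .$$
By Parseval's identity, $\sum_\omega Y_\omega Y_\omega^\dagger=\tau^{-1}\sum_tX_tX_t^\dagger$. This matrix is at most $I$ and has trace at least $(1-O(\beta))d$. Similarly, for $s<\tau$,
$$\sum_\omega\|X_sY_\omega-e^{i\omega s}Y_\omega\|^2=\frac1\tau\sum_{t<\tau}\|X_sX_t-X_{(s+t)\bmod\tau}\|^2=O(\beta+s/\tau)\,d. \tag{9}$$

Write the nonzero columns of all the $Y_\omega$ as $\sqrt{w_\nu}\,\psi_\nu$, with $\psi_\nu$ a unit vector. Let $P_\nu=\psi_\nu\psi_\nu^\dagger$ and
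$$\mathcal F(y)=\sum_\nu w_\nu\,\mathrm{Tr}(P_\nu y)\,P_\nu .$$
As an operator on Hermitian matrices, $\mathcal F$ has trace at most $d$. It also satisfies $0\le\mathcal F\le\mathrm{id}$, because
$$\sum_\nu w_\nu(\mathrm{Tr}\,P_\nu y)^2\le\sum_\nu w_\nu\mathrm{Tr}\,P_\nu y^2\le\|y\|^2 .$$
For a column of $Y_\omega$,
$$\langle P_\nu,\Psi^sP_\nu\rangle\ge|\psi_\nu^\dagger X_s\psi_\nu|^2\ge1-2\|X_s\psi_\nu-e^{i\omega s}\psi_\nu\| .$$
Equation (9) and the Cauchy–Schwarz inequality now give
$$\mathrm{Tr}(\mathcal F\Psi^s)\ge\Big[1-O\big(\sqrt{\beta+s/\tau}\big)\Big]d .$$
This also holds for $s\ge\tau$, since the left side is nonnegative.

Let $z=1-1/(\beta\tau)$ and
$$A=(1-z)\sum_{s\ge0}z^s\Psi^s=(1-z)(1-z\Psi)^{-1}.$$
The geometric weights have mean at most $\beta\tau$. The inequalities of von Neumann and Jensen yield
$$\sum_{i\le d}\sigma_i(A)\ge\mathrm{Tr}(\mathcal FA)\ge\big[1-O(\sqrt\beta)\big]d .$$
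Since $\sigma_1(A)\le1$, for small $\beta$ at least $(1-\eta)d$ singular values of $A$ are at least $1/2$.

(f) These slow modes contradict (6). Take $B=(\Psi-z)(1-z\Psi)^{-1}$. For every symmetric operator $G'$, direct expansion gives
$$G'-B^*G'B=\frac{1+z}{1-z}\,A^*(G'-\Psi^*G'\Psi)A .$$
With $G'=G$, this shows that (6) applies with $j=1$. With $G'=\mathrm{id}$, it gives
$$\mathrm{id}-B^*B\ge\frac{\beta\tau}{2T}A^*A .$$
So $B$ is a contraction, and at least $(1-\eta)d$ of its singular values satisfy $\sigma^2\le1-\beta\tau/8T$. The sum in (6) omits only $h+m\le(1-2\eta)d$ singular values. Therefore
$$L\ge\eta d\,\frac{\beta\tau}{8T}\ge\frac{\eta\beta^3d^3}{32\,TL}=2L .$$
This contradiction establishes (4).

*Rank of the hidden directions.* It remains to find a difference of two low-rank states in $\mathcal W$. We prove that, for $k=d-2r\ge1$, every real space $\mathcal W$ of Hermitian matrices with
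$$\dim\mathcal W>k^2+2k\log_2(4d)+3 \tag{10}$$
contains a nonzero matrix with at most $r$ positive and at most $r$ negative eigenvalues. Dimension counting suggests the term $k^2$, but it does not guarantee a real solution. We use two published results.

The first is due to Adams [13]. The reduced class of the complexified tautological line bundle has order $2^{\lfloor(n-1)/2\rfloor}$ in $K(\mathbb{RP}^{n-1})$. Consequently, a continuous odd map $S^{n-1}\to GL(n',\mathbb C)$ exists only if $2^{\lfloor(n-1)/2\rfloor}$ divides $n'$, since such a map trivializes $n'$ copies of that bundle. The use of such obstructions for spaces of invertible matrices goes back to Ref. [14].

The second is Sergeev's character formula for the queer Lie superalgebra $\mathfrak q(d)$ [15]. For the partition $\kappa=(k,k-1,\dots,1)$, it provides a finite-dimensional module $\mathcal M$ with character $2^{\lceil k/2\rceil}P_\kappa$. For this partition, the Schur $P$-function $P_\kappa$ equals the Schur polynomial $s_\kappa$ [16]. Concretely, $\mathcal M$ carries a polynomial representation $\pi$ of $\mathfrak{gl}(d)$ with character $2^{\lceil k/2\rceil}s_\kappa(\xi_1,\dots,\xi_d)$, an involution $\Gamma$, and operators $D(x)$, linear in $x$, such that
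$$D(x)^2=\pi(x^2),\qquad \Gamma D(x)=-D(x)\Gamma .$$

Let $x$ be Hermitian with eigenvalues $\mu_1\ge\dots\ge\mu_d$. The eigenvalues of $\pi(x^2)$ are the sums $\sum_an_a\mu_a^2$, where $\prod_a\xi_a^{n_a}$ ranges over the monomials of $s_\kappa$. Each monomial involves at least $k$ variables, because the first column of a semistandard tableau has distinct entries. These eigenvalues are therefore nonnegative, and they are all positive if $\dim\ker x<k$.

Suppose that no nonzero $x\in\mathcal W$ has $\mu_{r+1}=\mu_{d-r}=0$. The function $f(x)=\mu_{r+1}+\mu_{d-r}$ is continuous and odd. If it vanishes at a nonzero $x\in\mathcal W$, then $\mu_{r+1}>0>\mu_{d-r}$, and so $\dim\ker x<k$. Hence
$$[D(x)+f(x)\Gamma]^2=\pi(x^2)+f(x)^2$$
is invertible on the whole unit sphere of $\mathcal W$. By Adams' result, $2^{\lfloor(\dim\mathcal W-1)/2\rfloor}$ divides
$$\dim\mathcal M=2^{\lceil k/2\rceil}s_\kappa(1,\dots,1).$$

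By the hook-content formula [16], $s_\kappa(1,\dots,1)$ divides $\prod_{(i,j)\in\kappa}(d+j-i)$. A row of length $l$ contributes $l$ consecutive integers in $[1,2d]$, whose product contains at most $l+\log_2(2d)$ factors of two. Thus
$$\frac{\dim\mathcal W-2}2\le\frac{k+1}2+\frac{k(k+1)}2+k\log_2(2d),$$
contrary to (10). Some nonzero $x\in\mathcal W$ therefore has $\mu_{r+1}=\mu_{d-r}=0$, which proves the claim.

*Optimality of the threshold.* Let $k\le(1-\varepsilon)\sqrt d$. Decreasing $r$ if necessary, we may assume $k\ge1$. The right side of (10) is at most $(1-\varepsilon)d+O(\sqrt d\log d)$, whereas the space in (4) has dimension at least $(1-\varepsilon/2)d-1$.

For large $d$, that space thus contains a nonzero traceless $x$ whose positive and negative parts have rank at most $r$. Rescale it so that $x=\rho_+-\rho_-$, with $\rho_\pm$ states of orthogonal support. Then $2/r\le\|x\|^2\le2$. By (4), the left side of (2) is at most
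$$3\sqrt m\,dT\,e^{-L/2m}\le T^2e^{-L/2m}=\Delta .$$

Even with adaptively chosen times, the experiments on $\rho_+$ and $\rho_-$ can be coupled so that their data differ with probability at most $N\Delta$. Every estimate satisfies $\|\hat\rho-\rho_+\|^2+\|\hat\rho-\rho_-\|^2\ge\|x\|^2/2$. The average of the two MSEs is therefore at least $(1-N\Delta)\|x\|^2/4$, which is at least $1/(4r)$ when $N\le1/(2\Delta)$. This proves statement 2.

*Discussions and conclusions.* Noise is essential in statement 1. For a unitary evolution with $d\ge3$ and a two-outcome measurement, order three orthogonal stationary pure states by their outcome probabilities. The middle one has the same record as a mixture of the other two. The closed-system proposal of Ref. [1] thus fails already at rank two, while suitable weak noise extends it to rank almost $d/2$.

The bound (10) also applies to static measurement sets. For $r<d/2$, any set of observables whose expectations identify all states of rank at most $r$ has at least $4r(d-r)-2k\log_2(4d)-4$ elements. The error term is $o(d)$ when $k$ is of order $\sqrt d$, and this is what fixes the coefficient in the threshold.

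Three limitations remain. The lower bound gives no information for records of length $d^3$ or more, and the model excludes ancillas and time-dependent control. The evolution in statement 1 is chosen at random, and its polynomial exponent has not been optimized. The rank-constrained fit is nonconvex, and we make no claim about its computational cost.

In conclusion, for one two-outcome measurement and records of length $d^{3-\zeta}$ with $0<\zeta<1$, the number of copies required by the best evolution changes from polynomial to stretched exponential at rank $\frac12[d-(1+o(1))\sqrt d\,]$. Informational completeness does not detect this transition, since a generic channel identifies states of every rank.

---

[1] B. Qi, Z. Hou, L. Li, D. Dong, G. Xiang, and G. Guo, Sci. Rep. **3**, 3496 (2013).

[2] S. T. Merkel, C. A. Riofrío, S. T. Flammia, and I. H. Deutsch, Phys. Rev. A **81**, 032126 (2010).

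[3] M. Kech, *Dynamical quantum tomography*, arXiv:1605.06786.

[4] H. Rall and M. M. Wolf, *Quantum tomography from the evolution of a single expectation* (2025).

[5] M. Peruzzo, T. Grigoletto, and F. Ticozzi, *Reconstructing quantum states and expectations via dynamical tomography*, arXiv:2509.24636.

[6] A. Chen, S. Xiao, H. Ma, and D. Dong, *Robustness analysis in static and dynamic quantum state tomography*, arXiv:2512.12518.

[7] T. Heinosaari, L. Mazzarella, and M. M. Wolf, Commun. Math. Phys. **318**, 355 (2013).

[8] M. Kech, P. Vrana, and M. M. Wolf, J. Phys. A **48**, 265303 (2015).

[9] P. Erdős and P. Turán, J. London Math. Soc. **16**, 212 (1941).

[10] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis* (Cambridge University Press, 1991), Sec. 3.3.

[11] B. Beckermann and A. Townsend, SIAM J. Matrix Anal. Appl. **38**, 1227 (2017).

[12] D. Kazhdan, Israel J. Math. **43**, 315 (1982); W. T. Gowers and O. Hatami, Sb. Math. **208**, 1784 (2017).

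[13] J. F. Adams, Ann. Math. **75**, 603 (1962), Sec. 7.

[14] J. F. Adams, P. D. Lax, and R. S. Phillips, Proc. Amer. Math. Soc. **16**, 318 (1965).

[15] A. N. Sergeev, Math. USSR Sb. **51**, 419 (1985); see also S.-J. Cheng and W. Wang, *Dualities and Representations of Lie Superalgebras* (AMS, 2012), Ch. 3.

[16] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford University Press, 1995), Secs. I.3 and III.8.
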